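# The Minimum Coupling Strength for Decentralized Estimation in Planar Sensor Networks with Saturating Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how weak the coupling can be in the self-synchronizing estimator of Barbarossa and Scutari, when the topology and the node weights are designed before the data are seen. We consider $N$ sensors observing a scalar in i.i.d. Gaussian noise, with symmetric links, bounded weighted degree, node weights of mean one, and a bounded, odd, increasing coupling function. The variance of the common estimate may exceed that of the maximum likelihood (ML) estimate by a factor $1+\eta$, with $0\le\eta\le1$. We prove that, for large $N$, the least coupling strength at which some planar network synchronizes with probability at least $1/2$ is, up to constant factors,

$$\min\left\{(\log N)^{3/4},\ \eta^{-1/2}(\log N)^{2/3}\right\}.$$

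Hence, for exact ML estimation, no planar graph improves on the exponent $3/4$ of the square grid. Any fixed excess variance in this range lowers the optimal exponent to $2/3$, which is attained by a hierarchy of relay meshes. Finally, we give matching bounds for networks of overlapping discs, a family that interpolates between planar and arbitrary graphs.

## 1 Introduction

A sensor network can estimate a common parameter without a fusion center by letting its nodes synchronize. In the scheme of Barbarossa and Scutari [1], every node runs a first-order dynamical system driven by its own measurement and coupled to its neighbors. If the coupling strength $K$ is large enough, all state derivatives tend to a weighted average of the measurements, and a suitable choice of weights makes this average the ML estimate. When the coupling function saturates, $K$ limits the influence that a link can carry, and the required value depends on the noise and on the topology. For planar networks of bounded degree, the necessary value given in [1] is of order $\sqrt{\log N}$, whereas the sufficient value is at least of order $N^{3/2}$. This leaves open how much coupling the best network needs, and how much of that need comes from insisting on the exact ML estimate.

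For a given graph and given data the threshold is known: it is a maximum over cuts [2, 3]. With Gaussian data on the square grid, this maximum is a classical random isoperimetric problem. Its order $(\log N)^{3/4}$ goes back to the matching theorems of Shor [4] and of Leighton and Shor [5], and the Gaussian lattice version is treated by Ding and Wirth [6], building on Talagrand [7]. Recently, Cheng, Otto and Palmieri [8] proved that the leading constant exists for planar white noise. These results concern a fixed, homogeneous geometry. Work on the design of synchronizing networks has considered other questions, such as the mean-square deviation from consensus [9].

Here the graph and the weights are both design variables. The main contributions are the following: i) we construct planar networks whose variance is within any fixed factor greater than one of the ML variance and which need only $K=O((\log N)^{2/3})$; ii) we prove a matching lower bound for all planar networks and every relative excess variance $\eta\in[0,1]$, with no regularity or volume growth assumption; iii) we determine, up to constants, how the answer changes when coverage areas may overlap. To our knowledge, the exponent $2/3$ and the trade-off with statistical efficiency are new.

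The proofs use several existing ideas. The curve in Lemma 5 is a version of the multiscale construction of [4, 5, 6]. Counting the discs met by a random curve comes from geometric separator theory [10], and the maximal function and stopping-time tools are standard [11]. Our network is a relative of Leighton's tree of meshes [12]. The scale $\exp((\log N)^{2/3})$, at which rare local fluctuations balance multiscale ones, also appears in the regularity estimates of [8, Remark 1].

Section 2 describes the model, and Section 3 relates the node weights to statistical efficiency. Section 4 states the bounds, and Section 5 describes the network attaining them. The two theorems are proved in the Appendix.

## 2 Coupling mechanism

### 2.1 Observations and dynamics

Node $i\in V=\{1,\dots,N\}$ observes $x_i=\xi+w_i$, where the $w_i$ are independent standard Gaussian variables. Its state evolves as in [1], without coupling noise:

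$$\dot\theta_i=x_i+\frac K{c_i}\sum_{j=1}^Na_{ij}f(\theta_j-\theta_i).\tag{1}$$

The coefficients $a_{ij}$, $c_i$ and $K>0$ do not depend on the observations. We assume that:

**a1** The $a_{ij}=a_{ji}\ge0$ define a connected graph, and $d_{\max}=\max_i\sum_ja_{ij}\le1$;

**a2** The function $f$ is continuously differentiable, odd and increasing, with $f_{\max}=\lim_{x\to\infty}f(x)=1$;

**a3** The $c_i$ are positive and their mean $\bar c$ is one.

The normalizations only fix the units. In general, with noise variance $\sigma^2$, the results apply to $Kf_{\max}d_{\max}/(\sigma\bar c)$.

### 2.2 Network geometry

**Definition 1** *A network has* ply at most $p$ *if there are closed discs $D_1,\dots,D_N\subset\mathbb R^2$ of positive radii such that $D_i\cap D_j\neq\emptyset$ whenever $a_{ij}>0$, and no point is interior to more than $p$ discs.*

The discs may be thought of as coverage areas, with arbitrary centers and radii [10]. By Koebe's theorem [13], every planar graph is the contact graph of discs with disjoint interiors, so it has ply one. At the other extreme, every graph has ply at most $N$.

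### 2.3 Network self-synchronization

Since $f$ is odd, $\sum_ic_i\dot\theta_i=\sum_ic_ix_i$. The only possible common limit of the derivatives is therefore

$$\omega^\star=\frac1N\sum_ic_ix_i.$$

We say that the network *synchronizes* if $\dot\theta_i(t)\to\omega^\star$ for all $i$ and all initial conditions. Put

$$y_i=c_i(x_i-\omega^\star),\qquad y(S)=\sum_{i\in S}y_i,\qquad a(S)=\sum_{i\in S,\ j\notin S}a_{ij}.$$

The following criterion is known [2, 3]. We include a proof for completeness.

**Proposition 1** *Under **a1**–**a3**, the network synchronizes if $K>K_c$ and does not if $K<K_c$, where*

$$K_c=\max_{\emptyset\ne S\subsetneq V}\frac{|y(S)|}{a(S)}.\tag{2}$$

**Proof.** The sum $\sum_{i\in S}c_i(\dot\theta_i-\omega^\star)$ differs from $y(S)$ by at most $Ka(S)$, which gives necessity. For sufficiency, let $\psi_i=\theta_i-\omega^\star t$ and $F(x)=\int_0^xf$. Then $c_i\dot\psi_i=-\partial_i\mathcal E(\psi)$, where

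$$\mathcal E(\psi)=K\sum_{i<j}a_{ij}F(\psi_i-\psi_j)-\sum_iy_i\psi_i.$$

Integrating (2) over the level sets of $\psi$ gives $|\sum_iy_i\psi_i|\le K_c\sum_{i<j}a_{ij}|\psi_i-\psi_j|$. Since $F(x)/|x|\to1$ as $|x|\to\infty$, for $K>K_c$ the function $\mathcal E$ is coercive on each invariant hyperplane $\sum_ic_i\psi_i=\text{const}$. Trajectories are thus bounded, and LaSalle's principle gives $\dot\psi\to0$. ∎

## 3 Trading efficiency for coupling strength

The estimate $\omega^\star$ is unbiased, with

$$\operatorname{Var}\omega^\star=\frac1N\Big(1+\frac1N\sum_i(c_i-1)^2\Big).\tag{3}$$

It is the ML estimate exactly when all $c_i=1$. A node with $c_i$ close to zero almost discards its measurement, but it still passes on the influence of its neighbors. Such a node acts as a *relay*: it costs statistical efficiency, and it adds capacity to the cuts in (2) while adding almost no noise.

**Definition 2** *The class $\mathcal N(N,p,\eta)$ consists of the networks on $N$ nodes that satisfy **a1** and **a3**, have ply at most $p$, and obey $\operatorname{Var}\omega^\star\le(1+\eta)/N$.*

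Relays count among the $N$ nodes, and the benchmark $1/N$ uses all $N$ observations.

## 4 The minimum coupling strength

With natural logarithms and the convention $0^{-1/2}=\infty$, define

$$\Phi(N,p,\eta)=\sqrt{\log N}+\frac1{\sqrt p}\min\left\{(\log N)^{3/4},\ \eta^{-1/2}(\log N)^{2/3}\right\}.$$

In the next two theorems, $f$ satisfies **a2**, $p\ge1$ is an integer, $0\le\eta\le1$, and $N\ge N_0$. The positive constants $N_0,\kappa_1,\kappa_2$ are absolute, so $p$ and $\eta$ may depend on $N$.

**Theorem 1** *If a network in $\mathcal N(N,p,\eta)$ synchronizes with probability at least $1/2$, then*

$$K\ge\kappa_1\Phi(N,p,\eta).$$

**Proof.** See Appendix A. ∎

**Theorem 2** *There is a network in $\mathcal N(N,p,\eta)$ that synchronizes with probability at least $1-1/N$ whenever*

$$K\ge\kappa_2\Phi(N,p,\eta).$$

*For $p=1$, its graph is planar, with equal link weights and at most seven neighbors per node.*

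**Proof.** See Section 5 and Appendix B. ∎

Taking $p=1$ gives the following consequences.

**Corollary 1** *Consider planar networks satisfying **a1**–**a3** that synchronize with probability at least $1/2$. As $N\to\infty$:*

1. *The least coupling strength for exact ML estimation is of order $(\log N)^{3/4}$;*
2. *For fixed $\eta\in(0,1]$, the least coupling strength for variance at most $(1+\eta)/N$ is of order $(\log N)^{2/3}$;*
3. *Asymptotic efficiency, $N\operatorname{Var}\omega^\star\to1$, is achievable with strengths $K_N$ if and only if $K_N/(\log N)^{2/3}\to\infty$.*

**Remark 1.** For $c_i=1$, the lower bound in [1, (17)] tests only single nodes and has order $\sqrt{\log N}$. Theorems 1 and 2 show that this order is achievable precisely when the allowed ply is at least of order $(\log N)^{1/2}$. With a fixed $\eta\in(0,1]$, the required ply falls to order $(\log N)^{1/3}$.

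**Remark 2.** For $c_i=1$, the upper bound in [1, (17)] is of order $\sqrt N/\lambda_2$, where $\lambda_2$ is the algebraic connectivity. Planar graphs of bounded degree have $\lambda_2=O(1/N)$ [14]. Thus optimizing that bound over such graphs cannot give less than order $N^{3/2}$.

**Remark 3.** For planar networks, an excess variance $\eta\le(\log N)^{-1/6}$ saves at most a constant factor in $K$. Between that value and $\eta=1$, the optimal designs satisfy $K^2\eta\asymp(\log N)^{4/3}$.

## 5 An optimal topology

### 5.1 A hierarchy of relay meshes

Fix integers $s\ge2$ and $1\le b\le s$. We define planar graphs called *modules*. A module of level $t$ has a *port*, consisting of $bs^t$ vertices of its top row.

A module of level $0$ is an $s\times s$ grid of *sensor* vertices, each of which may carry up to three pendant sensor vertices. Its port is the first $b$ vertices of the top row.

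For $t\ge1$, put $q=bs^{t-1}$ and build a module of level $t$ as follows.

1. Take a $2qs\times2qs$ grid of *relay* vertices and divide it into $s\times s$ square tiles, each with $2q\times2q$ vertices.
2. Call the right half of the bottom row of each tile its *socket*. Delete the edges going down from the sockets.
3. For each tile, take a module of level $t-1$ and match its $q$ port vertices to the socket, from left to right.
4. Let the new port consist of the left halves of the top rows of the $s$ uppermost tiles.

Each submodule can be drawn in the face opened below its socket. The graph is therefore planar. It is connected and has maximum degree at most seven. A module of level $T$ has $s^{2T+2}$ non-pendant sensors and $4b^2s^{2T}$ relays at each of the levels $1,\dots,T$.

The choice of $T$ is guided by the following balance. Sharing a fraction $\eta$ of relays among $T$ levels requires $s/b\approx\sqrt{T/\eta}$, and the coupling needed is of order

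$$\frac sb\left((\log s)^{3/4}+\sqrt{\log N}\right),\qquad \log s\asymp\frac{\log N}T.$$

The first term is the typical demand within a module, and the second accounts for the worst module. This expression is smallest for $T\asymp(\log N)^{1/3}$.

### 5.2 Choice of the parameters

We may assume $p\le\log N$, since replacing a larger $p$ by $\lfloor\log N\rfloor$ changes $\Phi$ by at most a constant factor. Let $N'=\lceil N/p\rceil$ and $s=\lfloor(N'/2)^{1/(2T+2)}\rfloor$, where

- if $\eta<(\log N)^{-1/6}$, we take $T=0$ and $b=s$;
- otherwise, we take $T=\lfloor(\log N)^{1/3}\rfloor$ and $b=\lfloor s\sqrt{\eta/(8T)}\rfloor$.

For large $N$ we have $s\ge\exp((\log N)^{2/3}/3)$. It follows that $b\ge1$ and $N'/4\le s^{2T+2}\le N'/2$. A module of level $T$ then has at most $\eta N'/4$ relays, and we can choose its pendant sensors so that it has exactly $N'$ vertices. Call this graph $G$.

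Replace each vertex of $G$ by a *group* of between $p/2$ and $p$ nodes, with $N$ nodes in total. Set $a_{ij}=1/(8p)$ for distinct nodes in the same group or in adjacent groups, and $a_{ij}=0$ otherwise. Then **a1** holds. Giving each node the disc of its vertex in a Koebe packing of $G$ shows that the ply is at most $p$. For $p=1$ the graph is $G$ itself.

There are at most $\eta pN'/4\le\eta N/2$ relay nodes. Let $N_s\ge N/2$ be the number of sensor nodes, and set $c_i^0=N/N_s$ on sensors and $c_i^0=0$ on relays. We use the positive weights

$$c_i=(1-\varepsilon)c_i^0+\varepsilon,$$

with a small $\varepsilon>0$ fixed in Appendix B. By (3), the relative excess variance is $(1-\varepsilon)^2(N/N_s-1)\le\eta$.

## 6 Conclusion

We have determined, up to absolute constants, the least coupling strength for the scheme of [1] under **a1**–**a3** and i.i.d. Gaussian noise, as a function of the network size, the ply, and the excess variance $\eta\le1$. In the planar case, exact ML estimation and nearly efficient estimation have different exponents, $3/4$ and $2/3$. This separation is asymptotic and grows slowly. We have not optimized the constants, and the model places no limit on the ratio of the coverage radii. The cost of such a limit, the convergence time of the relay hierarchy, and the case of unequal noise variances remain to be studied.

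# Appendix

Throughout, $N$ is sufficiently large, and $C$ denotes a positive absolute constant that may change from line to line.

## A Proof of Theorem 1

We begin with two intermediate results. The first collects standard Gaussian facts.

**Lemma 1** *(i) (Anderson [15].) If $X,Y$ are centered Gaussian vectors with $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, then $\mathbb P(X\in B)\ge\mathbb P(Y\in B)$ for every closed, convex, symmetric set $B$.*

*(ii) (Gaussian Poincaré inequality [16].) An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.*

The second is the source of the exponent $2/3$. Dyadic squares are taken half-open, and $\rho(Q)$ is the side of $Q$. Given a finite measure $\mu$, let

$$A_j(Q)=2^{-j}\sum_{Q'}\mu(Q')^{1/2},$$

where the sum runs over the $4^j$ dyadic subsquares $j$ levels below $Q$. By Cauchy–Schwarz, $A_j(Q)\le\mu(Q)^{1/2}$.

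**Lemma 2** *Let $R$ be a dyadic square, $n\ge1$ an integer, and $h\ge0$ a bounded measurable function. Put $\beta(Q)=\rho(Q)\inf_Qh$. Suppose that every dyadic $Q\subseteq R$ at most $n$ levels below $R$ satisfies*

$$\beta(Q)\ge\sqrt{n\mu(Q)},\qquad \beta(Q)\ge j^{3/4}A_j(Q)\quad\text{for all }j\ge1.\tag{4}$$

*Then $n^{4/3}\mu(R)\le78\int_Rh^2$.*

**Proof.** Assume $\mu(R)>0$. For squares of positive mass at most $n$ levels below $R$, put

$$\Lambda(Q)=\frac{\beta(Q)}{\sqrt{\mu(Q)}}\ge\sqrt n,\qquad j(Q)=\lceil(12\Lambda(Q))^{4/3}\rceil,\qquad\Theta(Q)=\beta(Q)^{4/3}\mu(Q)^{1/3}.$$

Build a finite tree $\mathcal F$ with root $R$. The children of $Q$ are its subsquares of positive mass $j(Q)$ levels below it, provided these are at most $n$ levels below $R$. Otherwise $Q$ is a leaf.

For $\mu$-almost every $z\in R$, the numbers $j(Q)$ with $z\in Q\in\mathcal F$ sum to more than $n$. Since $j(Q)\le29\Lambda(Q)^{4/3}$,

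$$n\mu(R)\le29\sum_{Q\in\mathcal F}\Theta(Q).\tag{5}$$

Call a child $Q'$ of $Q$ *fresh* if $\inf_{Q'}h>2\inf_Qh$, and call the root fresh as well. Write $j=j(Q)$. Non-fresh children have $\beta(Q')\le2^{1-j}\beta(Q)$, and (4) gives $A_j(Q)\le\sqrt{\mu(Q)}/12$. By Hölder's inequality,

$$\begin{aligned}
\sum_{Q'\text{ non-fresh child}}\Theta(Q')&\le\big(2^{1-j}\beta(Q)\big)^{4/3}\,4^{j/3}\Big(\sum_{Q'}\mu(Q')^{1/2}\Big)^{2/3}\\
&\le\beta(Q)^{4/3}\big(4A_j(Q)\big)^{2/3}\le3^{-2/3}\Theta(Q)\le\tfrac12\Theta(Q).
\end{aligned}$$

Sum over $Q\in\mathcal F$ and use $\Theta=\beta^2\Lambda^{-2/3}\le n^{-1/3}\beta^2$. This gives

$$\sum_{\mathcal F}\Theta\le2\sum_{\text{fresh}}\Theta\le2n^{-1/3}\sum_{\text{fresh}}\beta^2.\tag{6}$$

Along the fresh squares containing a point $z$, the value $\inf_Qh$ at least doubles at each step and never exceeds $h(z)$. Hence

$$\sum_{\text{fresh}}\beta(Q)^2=\int_R\ \sum_{\text{fresh }Q\ni z}\big(\inf_Qh\big)^2\,dz\le\frac43\int_Rh^2.$$

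Combining this with (5) and (6) proves the lemma. ∎

The rest of the proof is organized as follows. In A.1 we turn synchronization into inequalities for cuts. In A.2 we derive the two inequalities (4), with a local count of discs in place of $\beta$. In A.3 we show that this count is controlled by the nodes of small weight. In A.4 we choose $R$ and apply Lemma 2.

### A.1 Inequalities for cuts

By Proposition 1, $\mathbb P(K_c\le K)\ge1/2$. Let $H=\{i:c_i\ge1/2\}$ be the *heavy* nodes and $L=V\setminus H$ the *light* ones. We have $\sum_Hc_i\ge N/2$, $\sum_ic_i^2\le2N$ and $\sum_i(c_i-1)^2\le\eta N$. Therefore

$$|H|\ge N/8,\qquad|L|\le4\eta N.\tag{7}$$

Write $\mu(S)=|S\cap H|$. Let $(g_i)$ be independent standard Gaussian variables, with sums $g(S)$ and averages $\bar g_U=g(U)/|U|$.

**Lemma 3**

*(a) If $\mu(S)\le\frac34|H|$, then $\sqrt{\mu(S)}\le CKa(S)$.*

*(b) Any family of disjoint sets with $\mu(S)\ge1$ and $Ka(S)\le\frac1{10}\sqrt{\mu(S)\log N}$ has fewer than $N^{1/10}$ members.*

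*(c) For fixed $U\subseteq H$ and any random set $S$, which may depend on $g$,*

$$\mathbb E\,g(S\cap U)\le2K\,\mathbb E\,a(S)+3\sqrt{|U|}.$$

**Proof.** Let $U\subseteq H$ be nonempty. For $u\in\mathbb R^N$, put $\tilde u=\sum_ic_iu_i/N$. Then

$$\operatorname{Var}\sum_iu_iy_i=\sum_ic_i^2(u_i-\tilde u)^2\ge\frac14\min_m\sum_{i\in U}(u_i-m)^2=\operatorname{Var}\sum_{i\in U}u_i\frac{g_i-\bar g_U}2.$$

By Lemma 1(i), with probability at least $1/2$,

$$\Big|\sum_{i\in S\cap U}(g_i-\bar g_U)\Big|\le2Ka(S)\quad\text{for all }S\subseteq V.\tag{8}$$

For (a), take $U=H$. The sum in (8) is a centered Gaussian variable with variance $\mu(S)(1-\mu(S)/|H|)\ge\mu(S)/4$, which gives the claim.

For (b), the variables $g(S\cap H)/\sqrt{\mu(S)}$ are independent and standard. On the event (8) with $U=H$, all of them are at most $0.2\sqrt{\log N}+\sqrt{|H|}\,|\bar g_H|$. With probability tending to one, this bound is below $0.4\sqrt{\log N}$, whereas the maximum of $N^{1/10}$ or more independent standard Gaussian variables exceeds $0.4\sqrt{\log N}$. Such a family would contradict the probability of (8).

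For (c), consider

$$\Psi(g)=\max_{S\subseteq V}\Big[\sum_{i\in S\cap U}(g_i-\bar g_U)-2Ka(S)\Big].$$

This function is $\sqrt{|U|}$-Lipschitz and vanishes with probability at least $1/2$. Thus $(\mathbb E\Psi)^2/2\le\operatorname{Var}\Psi\le|U|$. The claim follows because $|U|\,\mathbb E|\bar g_U|\le\sqrt{|U|}$. ∎

Applying (b) to the heavy singletons gives $K>\frac1{10}\sqrt{\log N}$. This settles the case $p>\log N$. We may also increase $\eta$ to $(\log N)^{-1/6}$, if it is smaller, without changing $\Phi$.

Put $n=\lfloor\frac1{20}\log_2N\rfloor$, and let $\varepsilon_0>0$ be an absolute constant, to be fixed in Lemma 6. The theorem already holds if $K\sqrt p>\varepsilon_0n^{3/4}$. We therefore assume

$$p\le\log N,\qquad\eta\ge(\log N)^{-1/6},\qquad K\sqrt p\le\varepsilon_0n^{3/4},\tag{9}$$

and it remains to prove

$$n^{4/3}\le CK^2p\,\eta.\tag{10}$$

### A.2 Cuts induced by random curves

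Let $D_i$ have center $z_i$ and radius $r_i$, with all centers translated into the positive quadrant. For a subset of the plane, $\mu$ counts the heavy nodes centered in it.

Choose a dyadic square $Q_0$ of smallest side with $\mu(Q_0)\ge|H|/50$. It exists because at most $p$ centers coincide. Rescale so that $\rho(Q_0)=1$. From now on, a *cell* is any dyadic square of side $2^{-k}\le1$, and $k$ is its *depth*.

For odd $m$, let $mQ$ be the concentric union of $m^2$ cells of the same side as $Q$. By minimality of $Q_0$, every cell satisfies $\mu(Q)\le\frac4{50}|H|$, so that

$$\mu(3Q)\le\tfrac34|H|.\tag{11}$$

For $X\subseteq V$, define

$$e_X(Q)=\sum_{\substack{i\in X,\ z_i\in Q\\ r_i<\rho(Q)}}\frac{r_i}{\rho(Q)},\qquad\ell(Q)=p+\sum_{\substack{Q'\subset9Q\\ \rho(Q')=\rho(Q)}}e_V(Q').$$

**Lemma 4** *Let $Q$ be a cell of side $\rho$, let $\Omega$ be a closed polygon of perimeter $P\rho$, and let $\tau$ be uniform on a square of side at least $\rho$. Suppose that $\Omega+\tau$ always lies in the closure of $7Q$. Then $S=\{i:z_i\in\Omega+\tau\}$ satisfies*

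$$\mathbb E\,a(S)\le C(1+P)\ell(Q).$$

**Proof.** If a link $ij$ is cut, the segment $[z_i,z_j]\subset D_i\cup D_j$ meets $\partial\Omega+\tau$. Since $d_{\max}\le1$, the number of discs meeting this curve is at least $a(S)$.

Each such disc with $r_i\ge\rho$ contains a disc of radius $\rho$ lying in the closure of $11Q$. By comparing areas, there are at most $40p$ of these.

A disc with $r_i<\rho$ can meet the curve only if $z_i\in9Q$. The $r_i$-neighborhood of $\partial\Omega$ has area at most $2r_iP\rho+\pi r_i^2$, so the probability of meeting is at most $(2P+\pi)r_i/\rho$. Summing over $i$ proves the lemma. ∎

Apply Lemma 4 to the square of side $2\rho$ concentric with $Q$, with $\tau\in(-\rho/2,\rho/2)^2$. We obtain a fixed set $S_Q$ with $a(S_Q)\le C\ell(Q)$, which contains all nodes centered in $Q$ and only nodes centered in $3Q$. By (11) and Lemma 3(a),

$$\sqrt{\mu(Q)}\le CK\ell(Q)\quad\text{for every cell }Q.\tag{12}$$

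Call $Q$ *exceptional* if $S_Q$ satisfies the two conditions in Lemma 3(b). The cells of one depth split into nine classes within which the sets $3Q$ are disjoint. So there are at most $9N^{1/10}$ exceptional cells at each depth. Since $n\le\log N$,

$$\sqrt{n\mu(Q)}\le CK\ell(Q)\quad\text{for every non-exceptional cell }Q.\tag{13}$$

We next let the curve adapt to the noise.

**Lemma 5** *For every cell $Q$ and every integer $j\ge1$, we have $j^{3/4}A_j(Q)\le CK\ell(Q)$.*

**Proof.** For $j<6$ this follows from (12). Otherwise, use coordinates in which $Q=[0,1)^2$, and put $J=\lfloor j/6\rfloor$ and $\delta=J^{-1/2}$. Let $U$ be the set of heavy nodes centered in $Q$. Let $\tau$ be uniform on $[-2,2]^2$ and independent of $g$.

*Construction.* Start from $\varphi_0=0$ on $[0,1]$. At stage $k=0,\dots,J-1$, divide $[0,1]$ into intervals $I$ of length $8^{-k}$. The function $\varphi_k$ is affine on each of them. Define the parallelogram

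$$\Pi_I=\{(x,y):x\text{ in the middle half of }I,\ |y-\varphi_k(x)|\le\delta|I|/8\},$$

whose area is $|\Pi_I|=\delta|I|^2/8$. Let $m_I$ be the number of nodes of $U$ centered in $\Pi_I+\tau$, and let $G_I$ be the sum of their $g_i$. Let $\sigma_I$ be the sign of $G_I$, or an independent fair sign if $m_I=0$. Set

$$\varphi_{k+1}(x)=\varphi_k(x)+\sigma_I\,\delta\operatorname{dist}(x,\partial I),\qquad x\in I.$$

All these functions are bounded in absolute value by $4/7$. Finally, let

$$\Omega=\{(x,y):0\le x\le1,\ -1\le y\le\varphi_J(x)\},\qquad S=\{i:z_i\in\Omega+\tau\}.$$

*Independence.* The parallelogram $\Pi_I$ of stage $k$ has vertical distance at least $\delta|I|/8$ from the graph of $\varphi_{k+1}$. All later curves and parallelograms lie within vertical distance

$$\sum_{m>k}\delta8^{-m}/2=\delta|I|/14$$

of that graph. Hence the parallelograms are pairwise disjoint. Moreover, $\Pi_I\subset\Omega$ if $\sigma_I=1$, and $\Pi_I\cap\Omega=\emptyset$ otherwise.

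Thus each sign is determined by variables not examined before. Conditionally on $\tau$ and on the past, $G_I$ is $N(0,m_I)$ and $\sigma_I$ is fair. In particular, the signs are i.i.d. and *independent of $\tau$*. The variables never examined retain conditional mean zero. Therefore

$$\mathbb E\,g(S\cap U)=\sum_I\mathbb E\max(G_I,0)=\frac1{\sqrt{2\pi}}\sum_I\mathbb E\sqrt{m_I},\tag{14}$$

with the sums taken over all stages.

*Capacity of the cut.* At any point of differentiability, the slope of $\varphi_k$ is $\delta$ times a sum of $k$ independent fair signs. Its second moment is at most one. The expected perimeter of $\Omega$ is thus at most $3+\sqrt2$. Conditioning on the signs and applying Lemma 4 gives

$$\mathbb E\,a(S)\le C\ell(Q).\tag{15}$$

*Noise enclosed.* Fix $I$, of stage $k$. With probability at least $3/4$, the slope of $\varphi_k$ on $I$ has absolute value at most $2$. Condition on signs for which this holds.

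Since $j\ge6J$, we have $3\cdot2^{-j}\le\delta|I|/16$. A cell $Q'\subset Q$ of side $2^{-j}$ therefore lies in $\Pi_I+\tau$ whenever its lower left corner lies in the concentric half-size copy of that parallelogram. All translations with this property belong to $[-2,2]^2$, so the conditional probability that $Q'\subset\Pi_I+\tau$ is at least $|\Pi_I|/64$.

At most $4^j|\Pi_I|$ such cells fit in the parallelogram. By Cauchy–Schwarz,

$$\sqrt{m_I}\ge2^{-j}|\Pi_I|^{-1/2}\sum_{Q'\subset\Pi_I+\tau}\sqrt{\mu(Q')}.$$

Taking expectations gives

$$\mathbb E\sqrt{m_I}\ge\frac3{256}\sqrt{\delta/8}\;|I|\,A_j(Q).$$

The lengths $|I|$ sum to one at each stage. Hence (14) is at least $J\sqrt\delta\,A_j(Q)/C=J^{3/4}A_j(Q)/C$. Lemma 3(c), (15) and (12) complete the proof. ∎

### A.3 The light nodes control the disc count

For $X\subseteq V$, let

$$\gamma_X=\sum_{i\in X}r_i^{-1}\mathbf 1_{D_i}.$$

Let $M_X(z)$ be the supremum of the averages of $\gamma_X$ over closed axis-parallel squares containing $z$. The ply condition gives $\int\gamma_X^2\le\pi p|X|$. The Hardy–Littlewood inequality $\|M_X\|_2\le C\|\gamma_X\|_2$ [11] then yields

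$$\int M_X^2\le Cp|X|.\tag{16}$$

Fix a cell $Q$ of side $\rho$. For an integer $t\ge0$, let $\langle\cdot\rangle_t$ denote the average over the cells of side $\rho$ in $(2t+1)Q$. A disc counted in $\langle e_X\rangle_t$ lies in $(2t+3)Q$ and contributes $\pi r_i$ to the integral of $\gamma_X$. Consequently,

$$\langle e_X\rangle_t\le3\rho\inf_QM_X.\tag{17}$$

In particular,

$$\ell(Q)\le p+C\rho\inf_QM_V.\tag{18}$$

Under (9), we can replace $V$ by $L$ at a small additive cost.

**Lemma 6** *If the absolute constant $\varepsilon_0$ is small enough, every cell satisfies*

$$\ell(Q)\le C\Big(\rho(Q)\inf_QM_L+p2^n\Big).$$

**Proof.** For any cell $Q'$, comparing areas in $3Q'$ shows that the discs with $z_i\in Q'$ and $r_i<\rho(Q')$ satisfy

$$\sum r_i^2\le3p\,\rho(Q')^2.\tag{19}$$

Split $e_H(Q)$ at the radius $2^{-n}\rho$. For the smaller discs, apply (19) and Cauchy–Schwarz in each cell $n$ levels below $Q$. Their total contribution is at most $\sqrt{3p}\,A_n(Q)$. For the larger discs, $r_i/\rho\le2^nr_i^2/\rho^2$, so they contribute at most $3p2^n$. By Lemma 5 and (9), every cell satisfies

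$$e_V(Q)\le e_L(Q)+C\varepsilon_0\ell(Q)+3p2^n,\tag{20}$$

where $C$ does not depend on $\varepsilon_0$.

Now fix $Q$ and let $e^*=\sup_t\langle e_V\rangle_t$, which is finite. The definition of $\ell$ gives

$$\langle\ell\rangle_t\le p+81\frac{(2t+9)^2}{(2t+1)^2}e^*\le p+81^2e^*.$$

Average (20), use (17), and take the supremum over $t$:

$$e^*\le3\rho\inf_QM_L+C\varepsilon_0(p+81^2e^*)+3p2^n.$$

Choose $\varepsilon_0$ so that $81^2C\varepsilon_0\le1/2$, and move the term in $e^*$ to the left. Since $\ell(Q)\le p+81e^*$, the lemma follows. ∎

### A.4 Choice of the square

Call a cell *crowded* if it lies in $Q_0$ and has mass greater than $\sqrt N$. There are at most $\sqrt N$ crowded cells at each depth. The cell $Q_0$ is crowded, since $\mu(Q_0)\ge N/400$.

We claim that the crowded cells of depth $D=20n^3$ carry less than half the mass of $Q_0$. Suppose not. Then the crowded cells carry mass at least $N/800$ at each of the depths $20nk$, $k=1,\dots,n^2$.

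For a crowded cell, (9) and (12) give $\ell(Q)\ge2p$. Hence, by (12) and (18),

$$\mu(Q)\le CK^2\rho(Q)^2\inf_QM_V^2.$$

From each crowded cell at the selected depths, remove its crowded subcells $20n$ levels below. At least half of its area remains, because $4^{20n}\ge2\sqrt N$. The remaining sets are pairwise disjoint. Summing the last inequality and using (16) and (9), we get

$$\frac{n^2N}{800}\le CK^2\int M_V^2\le CK^2pN\le Cn^{3/2}N.$$

This is false for large $N$, which proves the claim.

Consider now the maximal non-crowded cells in $Q_0$ of depth at most $D$. They are disjoint and have total mass at least $N/800$. Each has a crowded parent, so there are at most $4D\sqrt N$ of them. We discard two kinds:

- those of mass less than $N^{2/5}$, losing mass at most $4DN^{9/10}$;
- those containing an exceptional cell of depth at most $D+n$, losing mass at most $9(D+n+1)N^{3/5}$.

The remaining cells have total mass at least $N/1000$. By (7) and (16), one of them, say $R$, satisfies

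$$\int_RM_L^2\le Cp\,\eta\,\mu(R).$$

On $R$, define

$$h=C'K\left(M_L+\frac{p4^n}{\rho(R)}\right),$$

where $C'$ is a sufficiently large absolute constant. Every cell at most $n$ levels below $R$ is non-exceptional and has side at least $2^{-n}\rho(R)$. Thus (13), Lemma 5 and Lemma 6 give both hypotheses in (4). By Lemma 2,

$$n^{4/3}\mu(R)\le CK^2\big(p\,\eta\,\mu(R)+p^216^n\big).$$

Finally, (9) gives $p16^n\le N^{1/5}\log N\le\eta N^{2/5}\le\eta\,\mu(R)$. This proves (10), and with it Theorem 1. ∎

## B Proof of Theorem 2

For a function $U$ on a graph, let $\operatorname{TV}(U)$ be the sum of $|U_v-U_{v'}|$ over the edges. Let $U[P]$ be its average over a set $P$.

An array $Z$ on an $s\times s$ box of $\mathbb Z^2$ is *$\Gamma$-balanced* if

$$\Big|\sum_{v\in S}Z_v\Big|\le\Gamma|\partial S|$$

for every subset $S$ of the box, where $\partial S$ is the edge boundary in $\mathbb Z^2$. In particular, $|Z_v|\le4\Gamma$ and $|\sum_vZ_v|\le4s\Gamma$.

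We use the following known form of the Leighton–Shor upper bound.

**Lemma 7** ([6, Proposition 2.2 and (11)]) *There is an absolute constant $C_1$ such that, for $s\ge2$ and $u>0$, an $s\times s$ array of independent standard Gaussian variables is $(C_1(\log s)^{3/4}+u)$-balanced with probability at least $1-2e^{-u^2/2}$.*

The cited result covers connected sets, and general sets follow by summing over components. By Lemma 1(i), it also holds for independent centered Gaussian variables of variance at most one.

**Lemma 8** *Let $U$ be a function on a square grid, with average $\bar U$. For every row or column $E$,*

$$\sum_{v\in E}|U_v-\bar U|\le\operatorname{TV}(U).\tag{21}$$

*If the grid is $s\times s$, $Z$ is $\Gamma$-balanced, and $P$ is a nonempty subset of the top row, then*

$$\Big|\sum_vZ_v(U_v-U[P])\Big|\le9\Gamma\frac s{|P|}\operatorname{TV}(U).\tag{22}$$

**Proof.** Let $E$ be a row. Bound $|U_v-U_{v'}|$ by the variation along the column of $v$ plus that along the row of $v'$. Averaging over all $v'$ and summing over $v\in E$ gives (21). Columns are symmetric.

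Extend $U-\bar U$ by zero outside the box. By (21), applied to the four sides, the extension has variation at most $5\operatorname{TV}(U)$. Integrating over the level sets of its positive and negative parts gives $|\sum_vZ_v(U_v-\bar U)|\le5\Gamma\operatorname{TV}(U)$. Since $|\bar U-U[P]|\le\operatorname{TV}(U)/|P|$ and $|\sum_vZ_v|\le4s\Gamma$, (22) follows. ∎

### B.1 A deterministic bound for the hierarchy

Let $Y$ be a function on $G$ that vanishes on the relays. Associate an $s\times s$ array $Z$ with each module. At level $0$, $Z_v$ is the sum of $Y$ over the grid vertex $v$ and its pendant vertices. At higher levels, it is the sum over the submodule attached to tile $v$.

**Lemma 9** *Suppose that $\sum_vY_v=0$, that $|Y_v|\le\Gamma$ at pendant vertices, and that every array of level $t$ is $\Gamma s^t$-balanced, for $0\le t\le T$. Then every function $U$ on $G$ satisfies*

$$\Big|\sum_vY_vU_v\Big|\le44\,\Gamma\,\frac sb\operatorname{TV}(U).$$

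**Proof.** For a module $\mathcal M$ with port $P$, put

$$\Delta(\mathcal M)=\sum_{v\in\mathcal M}Y_v(U_v-U[P]).$$

We prove by induction that $|\Delta(\mathcal M)|\le44\Gamma(s/b)\operatorname{TV}(U|_{\mathcal M})$.

At level $0$, replace the value of $U$ at each pendant vertex by the value at its neighbor. This changes $\Delta$ by at most $\Gamma$ times the variation on the pendant edges. Then apply (22).

At level $t\ge1$, let $q=bs^{t-1}$, and let $\mathcal M_v$ be the submodule at tile $v$, with port $P_v$. Then

$$\Delta(\mathcal M)-\sum_v\Delta(\mathcal M_v)=\sum_vZ_v\big(U[P_v]-U[P]\big).\tag{23}$$

Let $W$ be the variation of $U$ on the edges added at this level, including the matchings to the submodules. Let $\hat U_v$ be the average of $U$ on tile $v$. We regard $\hat U$ as a function on the $s\times s$ grid, with top row $E$.

By (21), the average of $U$ over any $q$ vertices on one side of tile $v$ differs from $\hat U_v$ by at most $1/q$ times the variation inside that tile. Adjacent tiles are joined by at least $q$ parallel edges, and each tile has at most four neighbors. Each socket is joined to its submodule by $q$ edges. It follows that

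$$\sum_v|U[P_v]-\hat U_v|\le\frac Wq,\qquad\operatorname{TV}(\hat U)\le\frac{4W}q,\qquad|\hat U[E]-U[P]|\le\frac W{qs}.$$

In (23), write

$$U[P_v]-U[P]=(U[P_v]-\hat U_v)+(\hat U_v-\hat U[E])+(\hat U[E]-U[P]).$$

For the three terms use, respectively, $|Z_v|\le4\Gamma s^t$, inequality (22), and $|\sum_vZ_v|\le4\Gamma s^{t+1}$. The absolute value of (23) is then at most

$$(4+36+4)\,\Gamma s^t\,\frac Wq=44\,\Gamma\,\frac sb\,W.$$

This completes the induction. Since $Y$ sums to zero, $\Delta(G)=\sum_vY_vU_v$. ∎

### B.2 Probability of synchronization

We first bound the expression (2) for the limiting weights $c^0$. Let $\bar w$ be the average noise of the $N_s$ sensor nodes. Then $y_i=(N/N_s)(w_i-\bar w)$ on sensors and $y_i=0$ on relays.

For a sensor vertex $v$ of $G$, let $Y_v$ be the sum of $w_i-\bar w$ over its group. Put

$$\Gamma_0=C_1(\log s)^{3/4}+3\sqrt{\log N}.$$

There are at most $N$ modules. The entries of an array of level $t$ involve disjoint sets of at most $4ps^{2t}$ sensor nodes. By Lemma 7, Gaussian tail bounds and a union bound, the following hold together with probability at least $1-N^{-2}$:

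- for each $t$, every array of level $t$, formed with $w_i$ in place of $w_i-\bar w$, is $2\sqrt p\,\Gamma_0s^t$-balanced;
- every group has total noise at most $\sqrt p\,\Gamma_0$ in absolute value;
- $\max_i|w_i|\le3\sqrt{\log N}$ and $|\bar w|\le\Gamma_0/\sqrt{N_s}$.

We work on this event. Subsets of an $s\times s$ box satisfy $|S|\le s|\partial S|/4$, and $N_s\ge ps^{2T+2}/2$. Subtracting $\bar w$ therefore changes the sum over $S$ of an array of level $t$ by at most

$$4ps^{2t}\,\frac{\Gamma_0}{\sqrt{N_s}}\,\frac{s|\partial S|}4\le\sqrt{2p}\,\Gamma_0s^t|\partial S|.$$

It changes a group sum by at most $\sqrt{2p}\,\Gamma_0$. Hence Lemma 9 applies with $\Gamma=4\sqrt p\,\Gamma_0$.

Now let $S\subseteq V$, let $u=\mathbf 1_S$, and let $U_v$ be the average of $u$ over group $v$. Write $v(i)$ for the group of node $i$. Groups have at least $p/2$ nodes, and all pairs in equal or adjacent groups have weight $1/(8p)$. The triangle inequality thus gives

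$$\operatorname{TV}(U)\le\frac{32}p\,a(S),\qquad\sum_i|u_i-U_{v(i)}|\le32\,a(S).$$

Using $N/N_s\le2$ and $|w_i-\bar w|\le6\sqrt{\log N}$, we obtain

$$\begin{aligned}
|y(S)|&\le12\sqrt{\log N}\sum_i|u_i-U_{v(i)}|+2\Big|\sum_vY_vU_v\Big|\\
&\le C\Big(\sqrt{\log N}+\frac{\Gamma_0}{\sqrt p}\,\frac sb\Big)a(S).
\end{aligned}$$

If $\eta<(\log N)^{-1/6}$, then $s/b=1$ and $\Gamma_0\le C(\log N)^{3/4}$. Otherwise $\log s\le(\log N)^{2/3}$, so

$$\Gamma_0\le C\sqrt{\log N},\qquad\frac sb\le C\eta^{-1/2}(\log N)^{1/6}.$$

In both cases there is an absolute constant $\kappa_2$ such that, for the weights $c^0$, we have $K_c<\kappa_2\Phi(N,p,\eta)$ with probability at least $1-N^{-2}$.

For fixed observations, (2) is continuous in the weights. By Fatou's lemma, the same strict inequality holds with probability at least $1-1/N$ for the weights $(1-\varepsilon)c_i^0+\varepsilon$, once the deterministic number $\varepsilon>0$ is small enough. Proposition 1 completes the proof. ∎
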